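# Offline Reinforcement Learning with Trajectory-Wise Reward and Subsampled Steps: A Phase Transition at Half the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the total reward of each episode is recorded, per-step rewards can be learned by regression on whole trajectories. Xu, Wang, Zou and Liang analyzed an offline algorithm of this kind, PARTED, and suggested making it scalable by using only $K$ of the $H$ steps of a trajectory. We determine how far this idea can go in linear MDPs. Suppose that the optimal policy has trajectory density ratio at most $C$ with respect to the data. For fixed dimension and horizon, and up to logarithms, the number of episodes needed for an $\epsilon$-optimal policy is $C/\epsilon^2$ if $K=H$, $C^2/\epsilon^2$ if $\lceil H/2\rceil<K<H$, and $C^2/\epsilon^4$ if $2\le K\le\lceil H/2\rceil$. It is infinite if $K=1$. Under the weaker assumption of trajectory-feature coverage, skipping a single step already forces $C^2/\epsilon^4$. The lower bounds allow adaptive reading and use one state, three features, and data from a mixture of policies. For data from one Markov policy, three steps per episode recover $C/\epsilon^2$.

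## I. Introduction

Many reinforcement learning (RL) datasets contain one score per episode, called the *trajectory-wise reward*. A standard way to use it is to fit per-step rewards whose sum predicts the score [2]. Xu, Wang, Zou and Liang [1] combined this regression with pessimistic value iteration. Their algorithm, PARTED, has a suboptimality bound of order $N^{-1/2}$ for $N$ offline episodes.

Each term of the regression loss involves all $H$ steps of an episode, which is expensive for long horizons. Randomized return decomposition [3] lowers this cost by using only $K$ sampled steps, and [1] closes by proposing to bring this technique into PARTED. With per-step rewards, subsampling does not change the dependence on accuracy or coverage. With a trajectory-wise reward, the unread steps contribute to the score and may be correlated with the steps that are read.

*How many steps of each episode must be read to keep the rate $N^{-1/2}$?* The goal of this work is to answer this question with matching lower and upper bounds.

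### A. Main Contributions

We consider two ways in which data can cover the optimal policy with constant $C$: through the trajectory density, or only through trajectory features. For fixed $d\ge3$ and $H\ge2$, the minimax number of episodes is as follows, up to logarithmic factors.

| Coverage | $K=1$ | $2\le K\le\lceil H/2\rceil$ | $\lceil H/2\rceil<K<H$ | $K=H$ |
|---|---|---|---|---|
| Density | $\infty$ | $C^2/\epsilon^4$ | $C^2/\epsilon^2$ | $C/\epsilon^2$ |
| Feature | $\infty$ | $C^2/\epsilon^4$ | $C^2/\epsilon^4$ | $C/\epsilon^2$ |

The last column is the familiar rate. Our main result is the exact threshold in the first row. Even if a tenth of the episodes come from the optimal policy, a learner that reads half of each episode cannot beat the rate $N^{-1/4}$ by more than logarithms. One more step per episode restores $N^{-1/2}$.

We also identify a case in which subsampling preserves the rate. If a single Markov policy collects the data in a linear MDP, then $K=3$ gives $C/\epsilon^2$. This fails for mixtures of Markov policies, such as replay buffers. It also fails for a single Markov policy when the transitions are known but not linear.

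### B. Related Works

**Trajectory-Wise Reward RL.** After [1], Jia, Rakhlin and Xie [4] showed that state-action coverage suffices for Markov behavior policies. Ren and Xie [5] obtained the rate $\widetilde O(H^2\sqrt{C/N})$ in that setting, with a matching lower bound at constant coverage. Trajectory-level coverage is used for preference data in [6]. All of these learners read whole trajectories. Ren et al. [3] analyze the bias of their subsampled loss and give an unbiased variant, and [7] shows that short segments can make policies indistinguishable. We know of no earlier minimax rates for subsampled steps with a trajectory-wise reward.

**Regression with Limited Observation.** Linear regression from a few attributes per example admits excess risk of order $N^{-1/2}$ [8], [9], while one attribute does not suffice [10]. Our $\epsilon^{-4}$ upper bound and our example for $K=1$ are RL counterparts of these facts. We also borrow from [8], [9] the use of one extra random coordinate to estimate a residual.

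**Sums with Given Marginals.** Simons [11] showed that, without integrability of the summands, the marginals determine the mean of a sum of two variables but not of three. See [12] for heavy-tailed examples with constant sums, and [13] for a recent return to Simons's question. This phenomenon underlies our threshold. We need, and prove, a quantitative version with nearly integrable tails and two large prescribed atoms.

**Offline RL.** Our algorithm uses version-space pessimism [14] with test-function constraints as in [15]. Its threshold tests adapt the truncation idea behind Simons's two-variable theorem. The analysis for Markov behavior uses differences of action values, as in RUDDER [16].

## II. Preliminary and Problem Formulation

### A. Episodic Linear MDP

An episode starts at a fixed state $s_1$ and produces a trajectory $\tau=(x_1,\dots,x_H)$, where $x_h=(s_h,a_h)$. The action set $\mathcal A$ is finite and ordered. Given $\tau$, the rewards $r_h\in[0,1]$ are independent, and the law of $r_h$ depends only on $h$ and $x_h$. Its mean is $R_h(x_h)$.

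**Definition 1** (Linear MDP [17], [1]). There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that $R_h(x)=\langle\phi(x),\theta_h^*\rangle$ and $\mathbb P_h(s'|x)=\langle\phi(x),w_h^*(s')\rangle$. Both $\|\theta^*_h\|_2$ and $\int\|w_h^*(s)\|_2\,ds$ are at most $\sqrt d$.

We call $\langle\phi(\cdot),\theta\rangle$ a *linear* function. For bounded $V$, the function $\mathbb P_hV$ is linear. Hence every Markov policy has linear action values under every linear reward. Let $\pi^*$ be greedy for the optimal action values, with ties broken by the order of $\mathcal A$. Write $\mathrm{SubOpt}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$.

### B. Trajectory-Wise Reward and Subsampled Steps

The data are $N$ independent episodes of an unknown behavior policy $\mu$. This policy may use past states, past actions and private randomness. We also write $\mu$ for the law of its trajectory.

A **$K$-read learner** sees every return $r(\tau)=\sum_hr_h$ and reads at most $K$ steps of each episode. Reading step $h$ reveals $(s_h,a_h,s_{h+1})$. Reads may be interleaved across episodes and may depend on everything seen so far. This includes randomized return decomposition when each subsequence comes from a fresh episode. Replaying an episode until all its steps have been seen counts as $K=H$.

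Let $\Phi(\tau)=(\phi(x_1),\dots,\phi(x_H))$ be the trajectory feature of [1].

**Assumption 1** (Density Coverage). The law of $\tau$ under $\pi^*$ has density at most $C$ with respect to $\mu$.

**Assumption 2** (Feature Coverage). Every $g(\tau)=\langle\Phi(\tau),\Theta\rangle$ satisfies $(\mathbb E_{\pi^*}g)^2\le C\,\mathbb E_\mu g^2$.

Assumption 1 implies Assumption 2. The latter replaces the condition $\lambda_{\min}(\mathbb E_\mu\Phi\Phi^\top)\ge C_\sigma>0$ of [1], which would imply it with $C=H/C_\sigma$. A replacement is needed because that matrix is singular for $H\ge2$. Indeed, $\bar w=\int w_1^*(s)\,ds$ satisfies $\langle\phi,\bar w\rangle\equiv1$, so $(\bar w,-\bar w,0,\dots,0)$ is a null vector.

Let $N_K^{\rm den}$ be the least $N$ for which some $K$-read learner achieves $\mathrm{SubOpt}\le\epsilon$ with probability at least $3/4$ on every instance satisfying Assumption 1. Define $N_K^{\rm feat}$ likewise for Assumption 2, so that $N_K^{\rm den}\le N_K^{\rm feat}$. In these definitions we require $|\mathcal A|\le1/\epsilon$, only to absorb a factor $\log|\mathcal A|$.

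**Notations.** We write $\|g\|^2=\mathbb E_\mu g^2$. The all-ones vector is $\mathbf 1$, and $\delta_a$ is the point mass at $a$. For a signed measure $\sigma$ on sequences, $\sigma_I$ is its marginal on the coordinates in $I$. The notation $\widetilde O$ hides logarithmic factors.

## III. Algorithm

The algorithm keeps every reward and value function whose residuals are nearly uncorrelated with a family of tests. Each test can be computed from a short window of the episode.

**Subsampling.** Let $k=\lceil H/2\rceil$. The *windows* are the singletons, the pairs $\{h-1,h\}$, the halves $\{1,\dots,k\}$ and $\{k+1,\dots,H\}$, and $[H]$. If $K<H$, discard the windows with more than $K-1$ steps. Give each remaining window its own group of $n=\lfloor N/(3H)\rfloor$ episodes. In each episode of a group, read the window and one independent uniform step $j\in[H]$.

**Candidates.** Let $\Pi$ contain the policies that are greedy for a linear function at every step, with ties broken by order. Then $\pi^*\in\Pi$. A *candidate* $(\pi,R',Q)$ consists of $\pi\in\Pi$, linear functions $R'_h$ with values in $[0,1]$, and linear functions $Q_h$ with values in $[0,H]$. With $Q_{H+1}=0$, its residuals are

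$$Z_0=r(\tau)-HR'_j(x_j),\qquad Z_h=Q_h(x_h)-R'_h(x_h)-Q_{h+1}(s_{h+1},\pi_{h+1}(s_{h+1})).$$

**Test Construction.** Every window $I$ has the *linear tests* $\omega=|I|^{-1}\sum_{h\in I}g_h(x_h)$, where each $g_h$ is linear with values in $[-1,1]$. The two halves also have the *threshold tests*

$$\omega=\mathbb 1\Big\{\sum_{h\in I}\langle\phi(x_h),\theta_h\rangle+\big\langle\phi(s_{k+1},\pi'_{k+1}(s_{k+1})),\theta_0\big\rangle>t\Big\},$$

for all $\theta_0,\theta_h\in\mathbb R^d$, $\pi'\in\Pi$ and $t\in\mathbb R$. Either half reveals $s_{k+1}$.

We pair every test with $Z_0$, and we also pair the tests of $\{h\}$ with $Z_h$. Let $\eta^2=c\,dH\log(NH|\mathcal A|/\delta)/n$, where $c$ is a large absolute constant. A candidate is *accepted* if every pair $(\omega,Z)$ satisfies

$$|\widehat{\mathbb E}[\omega Z]|\le2H\Big(\eta\sqrt{\widehat{\mathbb E}\omega^2}+\eta^2\Big),\tag{1}$$

where $\widehat{\mathbb E}$ averages over the group of the window.

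> **Algorithm 1** (Pessimism with Window Tests)
> 1. Read the episodes as described above.
> 2. For $\pi\in\Pi$, let $\underline V(\pi)$ be the infimum of $Q_1(s_1,\pi_1(s_1))$ over accepted candidates $(\pi,R',Q)$, or $0$ if there are none.
> 3. Output a policy $\widehat\pi$ that maximizes $\underline V$ to within $\eta$.

## IV. Main Results

### A. Lower Bounds

**Theorem 1.** For each $K\ge1$ there are $c_K,\epsilon_K>0$, depending only on $K$, such that the following hold whenever $d\ge3$, $H\ge\max\{K,2\}$, $C\ge10$ and $\epsilon\le\epsilon_K$.

(a) If $2\le K\le\lceil H/2\rceil$, then
$$N_K^{\rm den}\ge\frac{c_K\,C^2}{\epsilon^4\log^{4K}(1/\epsilon)}.$$

(b) If $K<H$, then $N_K^{\rm den}\ge c_KC^2/\epsilon^2$ and $N_K^{\rm feat}\ge c_KC^2/\epsilon^4$.

(c) $N_1^{\rm den}=\infty$.

(d) $N_K^{\rm den}\ge c_KC/\epsilon^2$, even when $\mu$ is required to be Markov.

All hard instances have one state, and their behavior policies are mixtures of deterministic Markov policies. Part (d) is the standard bandit bound (cf. [18]).

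**Discussion of Proof of Theorem 1.** For part (a), we label actions by integers. The two reward hypotheses differ on an action sequence $a$ by $2\epsilon S(a)$, where $S(a)=\sum_ha_h$. To first order, the learner sees this difference through the $K$-dimensional marginals of the signed measure $S\mu$. Since $\mu$ is unknown, a small change of $\mu$ hides everything except the $(K-1)$-dimensional marginals.

When $H\ge2K-1$, any $K-1$ steps form a minority. Using the Fourier coefficients of the majority function, we construct a measure for which these marginals vanish exactly. Its tail beyond $t$ has mass about $1/t$. Bounded rewards force us to cut the tail at $t\approx1/\epsilon$, which leaves a signal of size about $\epsilon^2$.

In a large state space, the state can store the memory of the behavior policy. This gives the following consequence.

**Corollary 1.** Consider MDPs with linear rewards, known deterministic transitions that need not be linear, and unrestricted numbers of states and actions. Require coverage with constant $2C$ for some optimal policy. Then parts (a)–(c) of Theorem 1 hold even for Markov behavior policies.

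### B. Matching Upper Bounds

**Theorem 2.** Let $H\ge2$ and $\epsilon\le1$. With probability at least $1-\delta$, Algorithm 1 achieves $\mathrm{SubOpt}(\widehat\pi)\le\epsilon$ from the following numbers of episodes.

(a) $\widetilde O(dH^6C^2/\epsilon^4)$, if $K\ge2$ and Assumption 2 holds.

(b) $\widetilde O(dH^6C^2/\epsilon^2)$, if $K>\lceil H/2\rceil$ and Assumption 1 holds.

(c) $\widetilde O(dH^6C/\epsilon^2)$, if $K=H$ and Assumption 2 holds.

(d) $\widetilde O(dH^6C/\epsilon^2)$, if $K\ge3$, $\mu$ is Markov and Assumption 2 holds.

Theorems 1 and 2 together give the table in Section I. They also show that, for $K\le\lceil H/2\rceil$ and small $\epsilon$, subsampling increases the *total* number of steps that must be read.

**Discussion of Proof of Theorem 2.** In part (b), we write the reward error of a trajectory as $X-X'$, where $X$ depends on the first half and $X'$ on the second. The threshold tests bound the mean of $(X-X')(\mathbb 1\{X>t\}-\mathbb 1\{X'>t\})$. This quantity is never negative, so other trajectories cannot cancel the errors made on optimal ones.

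## V. Conclusion

We determined how the sample complexity of offline RL with trajectory-wise reward depends on accuracy and coverage for every subsampling budget. Under density coverage, the rate $N^{-1/2}$ survives, up to logarithms, exactly when $K>\lceil H/2\rceil$. Our results do not determine the dependence on $d$ and $H$. In particular, our proof of Theorem 1(a) gives constants $c_K,\epsilon_K$ that decay quickly with $K$. Algorithm 1 is a statistical procedure, and an efficient implementation remains open.

## Appendix A. Proof Flow of Theorem 1

Extra feature coordinates can be set to zero. Extra steps can be appended, with zero reward and with $\mu$ playing the first action. Neither change affects coverage or the available information. We therefore take $d=3$ and the smallest horizon needed in each part. In Appendices A, D and E, the symbols $\lesssim$ and $O(\cdot)$ hide factors depending only on $K$, and $\epsilon$ is small in terms of $K$.

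### A. The Hard MDPs

There is one state. Each action $a$ has a *slope* $u(a)$ and a noise law with mean $b(a)\le0$. For $v=\pm1$, the reward of $a$ in the MDP $M_v$ is

$$\tfrac12+v\,u(a)+\xi,$$

where $\xi$ has that noise law. For all actions used below, this is a linear MDP with

$$\phi(a)=(2^{-1/2},u(a),b(a)),\qquad\theta_h^*=(2^{-1/2},v,1),\qquad w_h^*=(\sqrt2,0,0).$$

Since $b\le0$, the values of any policy in $M_{+}$ and $M_{-}$ sum to at most $H$.

Put $r_0=1/(32H)$ and $m=\lfloor r_0/(6\epsilon)\rfloor$. Fix smooth even densities $\rho_0$ supported in $[-r_0/2,r_0/2]$ and $\rho_1$ supported in $[-r_0,r_0]$, with $\rho_1>0$ on $(-r_0,r_0)$. Fix $\beta>0$ such that $\rho_1+\beta\rho_0'\ge0$. There are three kinds of actions.

- An *ordinary* action is an integer $j$ with $|j|\le m$. It has slope $\epsilon j$ and noise density $\rho_0(\cdot-b(j))$, where $b(j)=-2\epsilon(|j|-1)^+$.
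- The *compensating* actions $\oplus$ and $\ominus$ have slope $0$. Their noise densities are $\rho_1+\beta\rho_0'$ and $\rho_1$, with means $-\beta$ and $0$.
- A *masking* action has slope $\epsilon j$, for an integer $|j|\le Km$, and noise uniform on $[-3/8,1/8]$.

All rewards lie in $[0,1]$, and $|\mathcal A|\le1/\epsilon$. Ordinary and compensating actions satisfy $|u|+|\xi|\le r_0$, and we call them *narrow*.

In $M_v$, the ordinary action $v$ has mean reward $\frac12+\epsilon$, and every other action has mean at most $\frac12$. Thus $\pi^*$ plays $v\mathbf 1$. For $H\ge2$, no policy is $\epsilon$-optimal in both MDPs.

### B. Two Main Lemmas

Let $\nu^+,\nu^-$ be nonnegative measures on sequences of narrow actions. Let $p^v(y|a)$ be the density of $r(\tau)-H/2$ in $M_v$ given the sequence $a$. Define

$$p_I^v(z,y)=\sum_{a:\,a_I=z}\nu^v(a)\,p^v(y|a),\qquad\|p\|_*=\sum_z\sup_y|p(z,y)|,\qquad\Delta=\sum_{|I|=K}\|p_I^+-p_I^-\|_*.$$

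**Lemma 1.** Suppose that $K<H$ and that $\nu^+,\nu^-$ have the same total mass, at most $1/2$. Then there are probability measures $\mu^v\ge\nu^v$ on action sequences with the following property. Any $K$-read learner that is $\epsilon$-optimal with probability at least $3/4$ on both instances $(M_v,\mu^v)$ needs $N\ge1/(4\Delta^2)$.

**Lemma 2.** Let $K\ge2$, $H=2K-1$ and $S(a)=\sum_ha_h$. There is a nonnegative measure $\nu$ on $\mathbb Z^H$, depending only on $K$, such that:

(i) its mass is at most $3$, $\nu(\pm\mathbf 1)\ge1$, and $S$ is bounded on its support;

(ii) every marginal of $S\nu$ on at most $K-1$ coordinates is zero;

(iii) $\sum_a\nu(a)\min\{\|a\|_1,m\}\lesssim\log^{2K}m$ for all $m\ge2$.

The proofs are in Appendices D and E. Below, $\rho$ is the $H$-fold convolution of $\rho_0$. For an ordinary sequence $a$, put $b(a)=\sum_hb(a_h)$. Then

$$p^v(y|a)=\rho\big(y-b(a)-v\epsilon S(a)\big),\qquad|b(a)|+\epsilon|S(a)|\le3\epsilon\|a\|_1.\tag{2}$$

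### C. Proof of Part (a)

Take $H=2K-1$ and $\nu$ from Lemma 2. Let $\bar\nu$ be its restriction to $\{\|a\|_1\le m\}$. Put $\sigma=S\bar\nu$ and $\Lambda=\log^{2K}(1/\epsilon)$. By (iii), the discarded mass is $O(\Lambda/m)$. Hence (i)–(iii) give

$$\sum_a|\sigma(a)|\,\|a\|_1\lesssim\Lambda,\qquad\|\sigma_J\|_1\lesssim\epsilon\Lambda\quad\text{for }|J|\le K-1.\tag{3}$$

The measure $\nu^v$ is the sum of two parts. The first is $\bar\nu/C$.

For the second part, take any $K$-set $J$ and any $z$ in the support of $\sigma_J$. Let $z^\oplus$ be the sequence that equals $z$ on $J$, has $\oplus$ at the first step outside $J$, and has $0$ elsewhere. Define $z^\ominus$ likewise. Add these two sequences with the respective weights

$$\frac{\epsilon}{\beta C}\big(|\sigma_J(z)|+v\sigma_J(z)\big),\qquad\frac{\epsilon}{\beta C}\big(|\sigma_J(z)|-v\sigma_J(z)\big).$$

The total mass does not depend on $v$ and is at most $(3+O(\epsilon))/C\le1/2$. Moreover $\nu^v(v\mathbf 1)\ge1/C$, so every $\mu^v\ge\nu^v$ satisfies Assumption 1.

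Fix a $K$-set $I$. We bound $\|p_I^+-p_I^-\|_*$ in three steps.

**Step I.** By (2) and the mean value theorem, uniformly in $y$,

$$p^+(y|a)-p^-(y|a)=-2\epsilon S(a)\rho'(y)+O\big(\epsilon^2|S(a)|\,\|a\|_1\big).$$

By (3), the first part therefore contributes

$$-\frac{2\epsilon}{C}\,\sigma_I(z)\,\rho'(y)\tag{4}$$

to $p_I^+-p_I^-$, up to an error of norm $O(\epsilon^2\Lambda/C)$.

**Step II.** Let $\rho_\ominus=\rho_1*\rho_0^{*(H-1)}$ and $\rho_\oplus=\rho_\ominus+\beta\rho'$. The return densities of $z^\oplus$ and $z^\ominus$ are translates of $\rho_\oplus$ and $\rho_\ominus$ by at most $3\epsilon\|z\|_1$. Replace them by $\rho_\oplus$ and $\rho_\ominus$. By (3), the resulting error has norm

$$\lesssim\frac{\epsilon^2}{C}\sum_{J,z}|\sigma_J(z)|\,\|z\|_1\lesssim\frac{\epsilon^2\Lambda}{C}.$$

After this replacement, only the weights depend on $v$. Their differences between the two hypotheses are $\frac{2\epsilon}{\beta C}\sigma_J(z)$ for $z^\oplus$ and $-\frac{2\epsilon}{\beta C}\sigma_J(z)$ for $z^\ominus$.

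**Step III.** The sequences with $J=I$ contribute $\frac{2\epsilon}{\beta C}\sigma_I(z)(\rho_\oplus-\rho_\ominus)(y)$. This cancels (4) exactly.

For $J\ne I$, the restrictions of $z^\oplus$ and $z^\ominus$ to $I$ depend on $z$ only through $z_{I\cap J}$. Their contribution thus has norm $O(\epsilon\|\sigma_{I\cap J}\|_1/C)$. Since $|I\cap J|\le K-1$, this is $O(\epsilon^2\Lambda/C)$ by (3).

We conclude that $\Delta\lesssim\epsilon^2\Lambda/C$, and Lemma 1 proves (a). ∎

### D. Proof of Parts (b)–(d)

**Part (b).** Take $H=K+1$. For density coverage, let $\nu^\pm=(\delta_{\mathbf 1}+\delta_{-\mathbf 1})/C$. Assumption 1 holds, and (2) gives $\Delta\lesssim\epsilon/C$.

For feature coverage, let

$$\nu^\pm=\tfrac14\delta_{0}+\frac1{Cm^2}\big(\delta_{m\mathbf 1}+\delta_{-m\mathbf 1}\big).$$

We have $\Phi(v\mathbf 1)=\Phi(0)+\frac v{2m}\big(\Phi(m\mathbf 1)-\Phi(-m\mathbf 1)\big)$. By Cauchy–Schwarz, Assumption 2 holds with constant $4+C/2\le C$. The zero sequence has the same return law in both MDPs, so $\Delta\lesssim1/(Cm^2)\lesssim\epsilon^2/C$. Lemma 1 gives both claims.

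**Part (c).** Take $H=2$ and use four new actions. Actions $\pm1$ have slopes $\pm\frac1{10}$ and no noise. Actions $\mathsf p$ and $\mathsf q$ have slope $0$, with noise uniform on $\{-\frac3{10},-\frac5{10}\}$ and on $\{\frac3{10},-\frac3{10}\}$, respectively.

Let $\mu^v$ give probability $\frac1{10}$ to each of $(1,1)$ and $(-1,-1)$. Let it give probability $\frac15$ to each of $(v,\mathsf p)$, $(\mathsf p,v)$, $(-v,\mathsf q)$ and $(\mathsf q,-v)$. Assumption 1 holds with $C=10$.

At either step, the law of the action does not depend on $v$. Given that action, $10(r(\tau)-1)$ is uniform on $\{2,-2,-4\}$ for $\pm1$, on $\{-2,-4\}$ for $\mathsf p$, and on $\{2,-4\}$ for $\mathsf q$. By the factorization in Appendix D, the two instances give identical transcript laws. No policy is $\epsilon$-optimal in both when $\epsilon<1/5$.

**Part (d).** Take one step and three actions with one-hot features. Two actions have Bernoulli rewards with means $\frac12\pm2v\epsilon$, and $\mu$ plays each with probability $1/C$. The third has reward $0$. No policy is $\epsilon$-optimal for both values of $v$, and each episode has KL divergence $O(\epsilon^2/C)$. Pinsker's inequality completes the proof. ∎

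## Appendix B. Proof of Corollary 1

Attach a label $\ell\in[L]$ to each action. The label chosen at the first step becomes the state for the rest of the episode. Features and rewards ignore labels.

Draw a table of sequences $a^1,\dots,a^L$ independently from $\mu^v$. The behavior policy picks $\ell$ uniformly and plays $a^\ell$ with label $\ell$. For each fixed table, this policy is Markov.

Fix $N$ and let $L\to\infty$. With probability tending to one, each sequence occupies a fraction of the table at least half its $\mu^v$-probability. Coverage then holds with constant $2C$. For density coverage, use the optimal policy that picks a uniform label with $a^\ell$ equal to the optimal sequence.

With probability tending to one, the $N$ episodes also have distinct labels. Averaged over the table, the data are then independent samples of the original instance together with independent labels. Thus the total variation distance between the two transcripts grows by only $o(1)$, and the testing argument of Appendix D applies. ∎

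## Appendix C. Proof Flow of Theorem 2

We may assume $\eta\le1$. The following lemma is proved in Appendix F.

**Lemma 3.** With probability at least $1-\delta$, the candidate $(\pi,R,Q^\pi)$ is accepted for every $\pi\in\Pi$. On the same event, every pair $(\omega,Z)$ of every accepted candidate satisfies

$$|\mathbb E_\mu[\omega Z]|\le4H\eta\,(\|\omega\|+3\eta)\le16H\eta.\tag{5}$$

We work on this event. Suppose that $g/(2H)$ is a test paired with $Z$ and that $\mathbb E_\mu[gZ]=\|g\|^2$. Then (5) gives $\|g\|^2\le4H\eta\|g\|+24H^2\eta^2$, and therefore

$$\|g\|\le8H\eta.\tag{6}$$

Take an accepted candidate $(\pi^*,R',Q)$. Put $f_h=R_h-R'_h$ and $f(\tau)=\sum_hf_h(x_h)$, so that $\mathbb E[Z_0|\tau]=f(\tau)$. The Bellman error $B_h(x)=\mathbb E[Z_h|x_h=x]$ is linear and bounded by $2H$, so (6) applies to it. Telescoping and Assumption 2 give

$$V_1^*(s_1)-Q_1(s_1,\pi_1^*(s_1))=\mathbb E_{\pi^*}f-\sum_h\mathbb E_{\pi^*}B_h\le\mathbb E_{\pi^*}f+8H^2\sqrt C\,\eta.$$

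Also $V_1^{\widehat\pi}(s_1)\ge\underline V(\widehat\pi)\ge\underline V(\pi^*)-\eta$. Taking the supremum over these candidates,

$$\mathrm{SubOpt}(\widehat\pi)\le\sup\mathbb E_{\pi^*}f+9H^2\sqrt C\,\eta.\tag{7}$$

It remains to bound $\mathbb E_{\pi^*}f$.

**Part (a).** Each $f_h$ is a test of the window $\{h\}$. By (5), $\|f\|^2=\sum_h\mathbb E_\mu[f_hZ_0]\le16H^2\eta$. Thus $\mathbb E_{\pi^*}f\le4H\sqrt{C\eta}$.

**Part (b).** Let $W$ be the value function of $\pi^*$ at step $k+1$ for the reward $(f_h)$. It has the form $W(s)=\langle\phi(s,\pi^*_{k+1}(s)),\theta_0\rangle$. Define

$$X=\sum_{h\le k}f_h(x_h)+W(s_{k+1}),\qquad X'=W(s_{k+1})-\sum_{h>k}f_h(x_h).$$

Then $f=X-X'$, $|X|\le H$ and $\mathbb E_{\pi^*}[X'|X]=0$. For each $t$, the indicators of $\{X>t\}$ and $\{X'>t\}$ are threshold tests. Let

$$\Gamma_t=(X-X')\big(\mathbb 1\{X>t\}-\mathbb 1\{X'>t\}\big)\ge0.$$

By (5), $\mathbb E_\mu\Gamma_t\le32H\eta$. Since $\Gamma_t\ge0$, Assumption 1 gives $\mathbb E_{\pi^*}\Gamma_t\le\zeta:=32CH\eta$ for every $t$.

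First take $t=0$. We have $X(\mathbb 1\{X>0\}-\mathbb 1\{X'>0\})\ge0$ and $\mathbb E_{\pi^*}[X'\mathbb 1\{X>0\}]=0$. Hence

$$\zeta\ge\mathbb E_{\pi^*}[X'\mathbb 1\{X'>0\}]=\tfrac12\mathbb E_{\pi^*}|X'|.$$

Next let $U=\max\{|X'|,\zeta\}$, so that $\mathbb E_{\pi^*}U\le3\zeta$. If $X>2U$, choose an integer $l\ge0$ with $t=2^l\zeta\in[U,2U)$. Then $X'\le t<X\le H$ and $\Gamma_t=X-X'\ge X/2$. In all cases, therefore,

$$X\le2U+2\sum_{l\ge0:\ 2^l\zeta<H}\Gamma_{2^l\zeta}.$$

Taking expectations gives $\mathbb E_{\pi^*}f=\mathbb E_{\pi^*}X\le8\zeta+2\zeta\log_2^+(H/\zeta)$.

**Part (c).** Now $f/(2H)$ is a test. By (6), $\mathbb E_{\pi^*}f\le8H\sqrt C\,\eta$.

**Part (d).** Let $G_h$ be the action-value function of the Markov policy $\mu$ for the reward $(f_h)$. Both $G_h$ and $G_h-f_h$ are linear and bounded by $H$. Put

$$D_1=G_1(x_1),\qquad D_h=G_h(x_h)-(G_{h-1}-f_{h-1})(x_{h-1})\quad(h\ge2).$$

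Then $f=\sum_hD_h$, and $\mathbb E_\mu[D_h|x_1,\dots,x_{h-1}]=0$ for $h\ge2$. The $D_h$ are therefore orthogonal, so $\mathbb E_\mu[D_hZ_0]=\|D_h\|^2$. Each $D_h/(2H)$ is a test of a window with at most two steps. By (6), $\|f\|\le8H^{3/2}\eta$, and hence $\mathbb E_{\pi^*}f\le8H^{3/2}\sqrt C\,\eta$.

Substituting these four bounds and $\eta^2=\widetilde O(dH^2/N)$ into (7) proves the theorem. ∎

## Appendix D. Proof of Lemma 1

**Step I: Masking.** Put $\Delta_{I,z}=\sup_y|p_I^+(z,y)-p_I^-(z,y)|$. For each $(I,z)$, form a sequence that equals $z$ on $I$. At the first step outside $I$, place the masking action with slope $-\sum_{h\in I}u(z_h)$, and place $0$ elsewhere.

This sequence has total slope zero, so its return has the same law in both MDPs. Its centered return is a uniform variable on $[-3/8,1/8]$ plus an independent variable bounded by $1/32$. Its density therefore equals $2$ on $[-1/32,1/32]$, and $p_I^\pm$ vanish outside that interval.

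Complete $\nu^v$ to a probability measure $\mu^v$ by putting the missing mass on these sequences in proportion to $\Delta_{I,z}$ (arbitrarily, but equally for both $v$, if $\Delta=0$). The missing mass is at least $1/2$. Let $q_I^v(z,y)$ be the resulting joint density of $a_I$ and the centered return. Then $q_I^+-q_I^-=p_I^+-p_I^-$. Wherever this difference is nonzero, $q_I^-\ge\Delta_{I,z}/\Delta$. Thus

$$|q_I^+-q_I^-|\le\Delta\,q_I^-\quad\text{everywhere}.\tag{8}$$

**Step II: Adaptive reads.** Condition on the learner's random seed. We may assume that it reads exactly $K$ steps of each episode. Suppose a transcript records the returns $y_i$, the read sets $I_i$ and the actions $z_i$. Every dataset consistent with these values produces that transcript. Its density is therefore $\prod_iq^v_{I_i}(z_i,y_i)$.

Let $L_i=(q_{I_i}^+/q_{I_i}^-)(z_i,y_i)$. Fix all episodes other than the $i$-th. For each $y_i$, the reads of episode $i$ form a decision tree, whose leaves $(I,z)$ partition $\mathcal A^H$. Summing $q_I^+(z,y_i)$ over the leaves and integrating over $y_i$ gives $1$. Hence $\mathbb E^-L_i=1$.

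Suppose $\Delta\le1/2$. By (8), $|L_i-1|\le\Delta$. Using $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, the transcript laws satisfy

$$\mathrm{KL}(P^-\|P^+)=-\sum_i\mathbb E^-\log L_i\le N\Delta^2.$$

No policy is $\epsilon$-optimal in both MDPs, so success on both instances requires total variation distance at least $1/2$. Pinsker's inequality gives $N\Delta^2\ge1/2$. If $\Delta>1/2$, the claim follows from $N\ge1$. ∎

## Appendix E. Proof of Lemma 2

Let $\psi(t)=t/\log^{H+1}(e^{H+1}+t)$. This function is increasing and $\psi(t)/t$ is decreasing, so $\psi$ is subadditive. Hence the signed measures on $\mathbb Z^H$ with

$$\|\alpha\|_\psi=\sum_a|\alpha(a)|\,\big(1+\psi(\|a\|_1)\big)<\infty$$

form a Banach algebra $\mathcal W$ under convolution.

Write $\alpha\simeq\alpha'$ if two measures have the same marginals on every set of $K-1$ coordinates. This relation is preserved by convolution and by maps that act coordinatewise. A measure has *level* $l$ if it is supported on $\{S=l\}$.

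**Step I: There is $\kappa\in\mathcal W$ of level $1$ with $\kappa\simeq\delta_0$.**

Let $g(t)=\operatorname{sign}(\cos t)\in\{\pm1\}$. Its Fourier coefficients are $\widehat g(0)=0$ and $\widehat g(j)=2\sin(\pi j/2)/(\pi j)$. Expand the majority function on $\{\pm1\}^H$ as $\mathrm{Maj}(z)=\sum_Tc_T\prod_{h\in T}z_h$, where $|c_T|\le1$. On the torus, let

$$G(\vartheta)=\mathrm{Maj}\big(g(\vartheta_1),\dots,g(\vartheta_H)\big).$$

If $T$ is the support of $a$, then $\widehat G(a)=c_T\prod_{h\in T}\widehat g(a_h)$. Define

$$\kappa(a)=\frac\pi2\,\widehat G(a)\,\mathbb 1\{S(a)=1\},\qquad\text{so that}\qquad|\kappa(a)|\le\frac\pi2\prod_h\frac1{\max\{1,|a_h|\}}.$$

Consider the shell $2^l\le\|a\|_\infty<2^{l+1}$. A largest coordinate contributes a factor at most $2^{-l}$. It is determined by the other coordinates, because $S(a)=1$. Summing over those coordinates, the mass of $|\kappa|$ on the shell is at most $\frac\pi2H2^{-l}(2l+3)^{H-1}$. On the same shell, $1+\psi(\|a\|_1)\lesssim2^l(l+1)^{-H-1}$. Hence $\|\kappa\|_\psi\lesssim\sum_l(l+1)^{-2}<\infty$.

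By Fubini's theorem, the numbers $\kappa(a)$ are the Fourier coefficients of

$$F(\vartheta)=\frac14\int_0^{2\pi}G(\vartheta+t\mathbf 1)\,e^{-it}\,dt.$$

Dominated convergence shows that $F$ is continuous. Its Fourier series converges absolutely, so $F(\vartheta)=\sum_a\kappa(a)e^{i\langle a,\vartheta\rangle}$ at every $\vartheta$.

Suppose that at most $K-1$ coordinates of $\vartheta$ are nonzero. Then at least $K$ of the $2K-1$ inputs to the majority equal $g(t)$. Thus $G(\vartheta+t\mathbf 1)=g(t)$ and $F(\vartheta)=\frac\pi2\widehat g(1)=1$. Every marginal of $\kappa$ on $K-1$ coordinates therefore has Fourier transform $1$. This proves $\kappa\simeq\delta_0$.

**Step II: There are nonnegative $\sigma_\pm\in\mathcal W$ of levels $\pm1$ with $\delta_0+\sigma_+\simeq\sigma_-$.**

Let $e_1$ be the first unit vector and $\alpha=\kappa*\kappa*\delta_{-2e_1}$. This measure has level $0$ and total mass $1$. Write $\alpha=\alpha_1+\alpha_2$, where $\alpha_1$ is a restriction of $\alpha$ to a finite set and $\|\alpha_2\|_\psi\le1/4$. Then $\alpha_1$ has total mass at least $3/4$.

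Let $E(a)=e^{-\|a\|_1/L}\,\mathbb 1\{S(a)=0\}$. For $a'$ in the support of $\alpha_1$, we have

$$|E(a-a')-E(a)|\le\big(e^{\|a'\|_1/L}-1\big)E(a).$$

We can therefore fix $L$ so large that $E*\alpha_1\ge E/2$. Put

$$\lambda=\sum_{j\ge0}(2|\alpha_2|)^{*j},\qquad\gamma=2E*\lambda.$$

Both are nonnegative elements of $\mathcal W$ of level $0$, and

$$\gamma*\alpha\ge E*\lambda-2E*\lambda*|\alpha_2|=E\ge\delta_0.$$

Now define

$$\sigma_-=|\kappa|*\gamma*\delta_{-2e_1},\qquad\sigma_+=\sigma_-*\kappa*\kappa-\kappa.$$

These have levels $-1$ and $1$. Moreover $\sigma_+=|\kappa|*\gamma*\alpha-\kappa\ge|\kappa|-\kappa\ge0$. Since $\kappa\simeq\delta_0$, we have $\sigma_+\simeq\sigma_--\delta_0$.

**Step III: Placing the atoms.**

For an integer $A>H$, let $\sigma'_\pm$ be the images of $\sigma_\pm$ under $a\mapsto\mathbf 1+Aa$. They lie in $\mathcal W$ and have levels $H\pm A$. Put

$$\nu_0=\delta_{\mathbf 1}+\frac H{A+H}\,\sigma'_++\frac H{A-H}\,\sigma'_-.$$

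Then $S\nu_0=H(\delta_{\mathbf 1}+\sigma'_+-\sigma'_-)\simeq0$. Choose $A$ so that $\nu_0$ has mass at most $3/2$, and set $\nu(a)=\nu_0(a)+\nu_0(-a)$. This gives (i) and (ii). Finally, $\nu\in\mathcal W$ and $\min\{t,m\}\le\psi(t)\log^{H+1}(e^{H+1}+m)$. Since $H+1=2K$, this gives (iii). ∎

## Appendix F. Proof of Lemma 3

We use the following result.

**Lemma 4** (Maurer and Pontil [19, Theorem 6]). Let $\mathcal F$ be a class of $[0,1]$-valued functions and let $n\ge16$. Let $\mathcal N$ be its largest $\ell_\infty$ covering number at scale $1/n$ on $2n$ points, and put $\iota=\log(10\mathcal N/\delta)$. For $n$ i.i.d. samples, with probability at least $1-\delta$, every $g\in\mathcal F$ satisfies

$$\mathbb Eg-\widehat{\mathbb E}g\le\sqrt{\frac{18V_n(g)\,\iota}{n}}+\frac{15\,\iota}{n-1},$$

where $V_n$ is the sample variance.

For each group, consider the $[-1,1]$-valued functions $\omega Z/(2H)$ and $\omega^2$, over all candidates and pairs. We bound their covering numbers on $2n$ points using three facts.

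- The linear functions bounded by $1$ form the unit ball of a normed space of dimension at most $d$. They have a sup-norm $t$-net of size at most $(3/t)^d$. Each function under consideration is $O(1)$-Lipschitz in at most $3H$ such functions.
- A greedy rule on $2n$ states is determined by $2n|\mathcal A|^2$ linear inequalities in $d$ variables. By Sauer's lemma, there are at most $(2n|\mathcal A|^2+1)^d$ such rules.
- Given the greedy rule, a threshold test is a halfspace in dimension at most $d(H+1)$. It has at most $(2n+1)^{d(H+1)+1}$ patterns.

Hence $\log\mathcal N=O(dH\log(nH|\mathcal A|))$. Apply Lemma 4 to $(1\pm g)/2$ and take a union bound over the groups. For $c$ large, $\eta\le1$ implies $n\ge16$. With probability at least $1-\delta$, all these functions then satisfy

$$|\mathbb Eg-\widehat{\mathbb E}g|\le\eta\sqrt{\widehat{\mathbb E}g^2}+\eta^2.$$

Taking $g=\omega Z/(2H)$ bounds $|\mathbb E_\mu[\omega Z]-\widehat{\mathbb E}[\omega Z]|$ by the right side of (1). For $(\pi,R,Q^\pi)$, every population moment $\mathbb E_\mu[\omega Z]$ is zero, so this candidate is accepted. For any accepted candidate, $|\mathbb E_\mu[\omega Z]|$ is at most twice the right side of (1).

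Taking $g=\omega^2$ and using $\omega^4\le\omega^2$ gives $\widehat{\mathbb E}\omega^2\le\|\omega\|^2+\eta\sqrt{\widehat{\mathbb E}\omega^2}+\eta^2$. Hence $\sqrt{\widehat{\mathbb E}\omega^2}\le\|\omega\|+2\eta$, and (5) follows. ∎
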